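\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adm}{adm}

\begin{document}
\begin{frontmatter}
\title{The Modeling Power of Controlled Activity Networks with Two, One, or No Inhibitor Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Movaghar proved that well-behaved controlled activity networks realize all decidable, effectively finitely branching controlled automata with finite alphabets and a finite nonempty set of initial states. His network depends on the automaton and uses arbitrary computable predicates. We determine how much of this power is needed. We fix finite activity and control alphabets, allow only standard and inhibitor gates, and let the available controls depend only on which places are marked.

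A single network with two inhibitor gates realizes all these automata, up to effective isomorphism of reachable parts, by a change of initial marking. With unit weights it also realizes every computable controlled probabilistic automaton exactly.

For well-behaved networks with at least two activity--control pairs, two inhibitor gates are necessary. We characterize what remains with fewer. Up to bisimulation, the deterministic automata realized by well-behaved networks with no inhibitor gate, with one, or with any nested family of them are exactly those whose transitions are definable in Presburger arithmetic.

If a small probability of failure is allowed, no inhibitor gate is needed. A single network with standard gates and unit weights simulates every computable controlled probabilistic automaton within any prescribed total variation distance $\varepsilon>0$. The bound covers the whole infinite history and all strategies that observe the decoded history. It fails for $\varepsilon=0$.
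\end{abstract}
\end{frontmatter}

\section{Introduction}

Models of dependable real-time systems have to combine concurrency, random events, and decisions taken by a controller. Stochastic activity networks \cite{MM84,Mov01} address the first two. Movaghar \cite{Mov25} recently added control actions and gave the resulting networks a semantics in terms of controlled automata. In this semantics only stable markings and completions of timed activities are observed. Instantaneous activities carry out the computation between observations.

The basic question about such a formalism is which behaviors it can express. The modeling-power theorem \cite[Theorem~3.15]{Mov25} concerns controlled automata that are decidable and effectively finitely branching, with finite alphabets and a finite nonempty set of initial states. For each of them it provides a well-behaved computable network whose reachable behavior is effectively isomorphic to that of the automaton.

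\subsection{Motivation from Gate Complexity}

The network in that theorem has arbitrary computable enabling predicates, an arbitrary computable control-availability function, a reset gate, and computational modules built from inhibitor gates. It is remarked in \cite{Mov25} that standard and inhibitor gates suffice, but neither an upper nor a lower bound on their number is given.

The distinction matters because the structural theory of Petri nets applies to standard gates, and only in part to inhibitor gates. We therefore consider \emph{plain} networks. They have only these two kinds of gates, and their available controls depend only on the set of marked places. We ask how many inhibitor gates are needed and what can be expressed with fewer.

\subsection{Overview of the Approach}

\textbf{1. Nondeterministic Semantics.}
The upper bound combines classical simulations. The lower bound is harder, because a network may encode states in any way and need terminate only from the markings that it actually reaches. We show that, when the inhibitor sets are nested, a Presburger formula can nevertheless select a reachable stable marking for every terminating marking.

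\textbf{2. Probabilistic Semantics.}
With standard gates, adding tokens never disables an activity. However, the \emph{expected} change in the difference of two places can be an arbitrary function of the set of marked places, up to a common scale factor. We use this to run a counter machine in the drift of the network. Token counts grow geometrically, so the errors caused by fluctuations are summable. A symmetry of the fluctuations supplies fair random bits.

\subsection{Contributions}

For fixed finite activity and control alphabets we prove the following.
\begin{enumerate}
\item The modeling-power theorem holds with one fixed plain network that has two inhibitor gates (Theorem~\ref{thm:two}). The same network realizes all computable controlled probabilistic automata exactly, including infinitely branching ones (Theorem~\ref{thm:exact}).

\item A deterministic automaton with one initial state is realized up to bisimulation by a well-behaved plain network with nested inhibitor sets if and only if it is bisimilar to a Presburger automaton. In that case no inhibitor gate is needed (Theorem~\ref{thm:nested}). Hence two is the optimal number for well-behaved plain networks, provided there are at least two activity--control pairs (Corollary~\ref{cor:optimal}).

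\item One fixed plain network with unit weights and \emph{no} inhibitor gate simulates every computable controlled probabilistic automaton over an infinite horizon, up to any total variation error $\varepsilon>0$, for all strategies that observe the decoded history (Theorem~\ref{thm:zero}). The error includes the possibility of divergence, and it cannot be made zero (Proposition~\ref{prop:eps}).
\end{enumerate}
The second and third results carry the main technical content.

\subsection{Organization of the Paper}

Section~2 reviews earlier work. Section~3 treats nondeterministic networks and Section~4 probabilistic ones. Section~5 lists the questions that remain open.

\section{Related Work}

\subsection{Universal Nets and Executable Transition Systems}

Minsky \cite{Min67} showed that two counters simulate any register machine. Ivanov, Pelz, and Verlan \cite{IPV13} construct universal Petri nets in which all tests of a register share one inhibitor arc. Theorem~\ref{thm:two} adapts these two ideas to controlled automata. They also note that one inhibitor arc is not universal for partial recursive functions, since reachability is then decidable \cite{Rei08}. That argument does not identify the behaviors that remain realizable, as Theorem~\ref{thm:nested} does in the deterministic case.

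Baeten, Luttik, and van Tilburg \cite{BLT13} simulate boundedly branching computable transition systems by reactive Turing machines, up to divergence-preserving branching bisimilarity. Their semantics retains the branching structure of internal steps, whereas ours eliminates unstable markings.

\subsection{Semilinearity and Nested Zero Tests}

Stable computation by population protocols and reaction networks is limited to semilinear predicates and functions \cite{AAE06,CDS14}. Doty and Heckmann \cite{DH24} compute all semilinear functions by terminating reaction networks. Our construction in Theorem~\ref{thm:nested} is a reusable variant of such constructions, and the representation of an integer as a difference of two counts is taken from \cite{CDS14}. The limitation theorems in this line assume no inhibitors, a fixed input encoding, and correctness on all inputs. We make none of these assumptions.

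Leroux \cite{Ler13}, using Jan\v car's ordering of runs \cite{Jan90}, proved that semilinear vector addition systems are flattable. Guttenberg \cite{Gut24} extended this to nested zero tests. The ordering in Lemma~\ref{lem:closure} and the decomposition by levels in Proposition~\ref{prop:select} come from these works. Lemma~\ref{lem:lift} is an abstract relative of their flattability theorems, which we prove directly from one pumping property. In Section~4 we also use the non-reachability cores of Jan\v car and Leroux \cite{JL24}.

\subsection{Probabilistic Nets and Fluid Models}

Reaction networks simulate Turing machines with small error when their rates depend on token counts \cite{SCWB08}. Such weights also underlie the undecidability result for probabilistic Petri nets in \cite{FHY23}. Constant weights are weaker in an established sense: the probability of reaching an upward-closed set can then be approximated \cite{ABM07}; see also \cite{CSWB09}. This does not conflict with Theorem~\ref{thm:zero}, because the set of stable markings is not upward closed.

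Deterministic systems with piecewise constant derivatives can simulate counter machines \cite{AMP95}. Gamarnik and Katz \cite{GK10} do so for the Skorokhod problem, using a cyclic clock to separate the phases of a step. They point to control of stochastic trajectories over infinite time as an obstacle to a stochastic version. We also use a cyclic clock, and we obtain such control for our networks by letting the scale grow.

\section{Nondeterministic Models}

We fix finite nonempty sets $\Sigma$ of timed activities and $C$ of control actions. States of automata are coded by natural numbers, and $\adm(q)\subseteq\Sigma\times C$ is the set of pairs that label a transition from $q$.

\subsection{Model Structure}

We use the networks of \cite[Definition~3.1]{Mov25}, with three kinds of gates. A \emph{standard input gate} requires a token in its place and removes it. A \emph{standard output gate} adds one token. An \emph{inhibitor gate} requires its place to be empty. Each gate joins one place to one activity, so inhibitor gates are counted as arcs.

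An activity has at most one input gate and one output gate on each place. Each output gate of a timed activity belongs to one control action. The set $\Gamma(\mu,a)\subseteq C$ of available controls must be nonempty whenever $a$ is enabled in a stable marking $\mu$.

\begin{definition}[Plain and nested networks]
A network is \emph{plain} if all its gates are standard or inhibitor gates and $\Gamma(\mu,a)$ depends only on $a$ and the set of places marked by $\mu$. The \emph{inhibitor set} of an activity is the set of places joined to it by inhibitor gates. A plain network is \emph{nested} if the inhibitor sets of its instantaneous activities are totally ordered by inclusion.
\end{definition}

A plain network with at most one inhibitor gate is nested. Some restriction on $\Gamma$ is essential, since otherwise $\Gamma$ could perform the computation itself.

\subsection{Model Behavior}

A marking is \emph{stable} if it enables no instantaneous activity. A pair $(a,c)$ is \emph{feasible} at a stable marking $\mu$ if $a$ is enabled and $c\in\Gamma(\mu,a)$. We write $\operatorname{post}(\mu,a,c)$ for the marking just after its completion. We write $\nu\Rightarrow\nu'$ if a finite, possibly empty, sequence of instantaneous completions leads from $\nu$ to $\nu'$.

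The \emph{outcomes} of $\nu$ are the stable markings $\nu'$ with $\nu\Rightarrow\nu'$, together with a symbol $\Delta$ if an infinite instantaneous sequence starts at $\nu$. In the realized automaton, the initial states are the outcomes of $\mu_0$. For feasible $(a,c)$, the $(a,c)$-successors of $\mu$ are the outcomes of $\operatorname{post}(\mu,a,c)$. The state $\Delta$ has no successors. Let $\cA(K,\mu_0)$ be the reachable part of this automaton. The pair $(K,\mu_0)$ is \emph{well behaved} if $\Delta$ does not occur in it.

Automata are always compared through their reachable parts. They are \emph{equivalent} if they are bisimilar, with matching initial states. An isomorphism is \emph{effective} if it and its inverse are restrictions of partial computable functions.

\subsection{Counter Systems}

All our constructions pass through the following intermediate model.

\begin{definition}[Counter system]
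A \emph{counter system} has finitely many locations and counters. The counters include \emph{flags} $E_a$ and $E_{a,c}$ for $a\in\Sigma$ and $c\in C$. Each location carries either a finite multiset of rules or one test.
\begin{itemize}
\item A \emph{rule} $(T,v,\ell')$ applies if all counters in the set $T$ are positive. It decrements each of them, adds the nonnegative vector $v$, and moves to $\ell'$.
\item A \emph{test} $(X,\ell',\ell'')$ decrements $X$ and moves to $\ell'$ if $X>0$. Otherwise it moves to $\ell''$.
\end{itemize}
A configuration is \emph{stable} if its location carries no test and no applicable rule. It then \emph{offers} $(a,c)$ if $E_a>0$ and either $E_{a,c}>0$ or all $E_{a,c'}$ vanish. The input $(a,c)$ changes the location $\ell$ to a specified location $\operatorname{next}(\ell,a,c)$ and leaves the counters unchanged.
\end{definition}

The flags \emph{display} $\Theta\subseteq\Sigma\times C$ if the positive flags are exactly the $E_a$ and $E_{a,c}$ with $(a,c)\in\Theta$. The set of offered pairs is then $\Theta$.

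\begin{lemma}[Compilation]\label{lem:compile}
Every counter system is simulated step by step by a plain network with one inhibitor gate for each tested counter. Reachable stable configurations correspond bijectively and effectively to reachable stable markings, and offered pairs to feasible pairs. Infinite internal runs correspond to infinite instantaneous sequences. Uniform choice among applicable rules corresponds to uniform choice among enabled instantaneous activities.
\end{lemma}

\begin{proof}
Use a place for each counter and each location, with one token on the current location. Each occurrence of a rule $(T,v,\ell')$ at $\ell$ becomes a chain of activities linked by private places. The first takes a token from $\ell$ and from each place of $T$. Each of the following ones adds one unit of $v$, and the last marks $\ell'$.

Tests of $X$ share one subnet, as in \cite{IPV13}. The token on the testing location is replaced by one on a private waiting place and one on a request place for $X$. Two activities consume the request. One also takes a token from $X$, and the other is inhibited by $X$. They mark different answer places. A final activity consumes the waiting token and the answer and marks $\ell'$ or $\ell''$.

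The timed activity $a$ takes a token from $E_a$ and, under control $c$, marks a new place $P_{a,c}$. Let $\Gamma(\mu,a)=\{c:\mu(E_{a,c})>0\}$ if this set is nonempty, and $\Gamma(\mu,a)=C$ otherwise. For each $\ell$, an instantaneous activity consumes $P_{a,c}$ and $\ell$ and marks $E_a$ and $\operatorname{next}(\ell,a,c)$. This is the only activity enabled after the timed completion, since removing a token from $E_a$ cannot enable a rule.

In every intermediate marking exactly one instantaneous activity is enabled. All the assertions follow.
\end{proof}

\subsection{Modeling Power with Two Inhibitor Gates}

A \emph{sampler} consists of three programs. The programs $\operatorname{init}$ and $\operatorname{step}(q,a,c)$ may flip coins, and they return a state if they halt. The third is deterministic and computes $\adm(q)$ for every reachable state $q$. In this section a coin flip is a nondeterministic binary choice.

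We consider two-counter machines with four kinds of instructions: increments, tests, coin flips, and \emph{waits}. A wait branches on an input from $\Sigma\times C$.

\begin{lemma}[Interpreter]\label{lem:machine}
There is such a machine $\cM$, with wait locations $w_\Theta$ for $\Theta\subseteq\Sigma\times C$, that has the following property. Started with counters $(2^e,0)$, it executes $\operatorname{init}$ of the sampler with index $e$, and after each input it executes $\operatorname{step}$. Its coin flips are those of the sampler. Whenever a state $q$ is returned, it next waits at $w_{\adm(q)}$ with counters $(2^e3^q,0)$.
\end{lemma}

\begin{proof}
Take a universal register machine that keeps $e$ and $q$ in its first two registers. It interprets the three programs, stores $\adm(q)$ in its finite control, and clears all other registers before waiting. Minsky's simulation \cite[Section~14.1]{Min67} represents register contents $r_1,r_2,\dots$ by the counters $(2^{r_1}3^{r_2}\cdots,0)$. It replaces each increment or test by a terminating deterministic routine. Coin flips and waits do not touch the registers and are kept.
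\end{proof}

\begin{theorem}[Two inhibitor gates suffice]\label{thm:two}
There is a plain network $K_2$ with two inhibitor gates, depending only on $\Sigma$ and $C$, with the following properties.
\begin{enumerate}
\item Let $\cA$ be a controlled automaton with a finite nonempty set of initial states, whose successor sets at reachable states are finite and can be computed as finite lists. For some $\mu_0$, the pair $(K_2,\mu_0)$ is well behaved and $\cA(K_2,\mu_0)$ is effectively isomorphic to $\cA$.
\item Let $K$ be any network with computable gates and computable $\Gamma$, and let $\mu$ be any marking. For some $\mu_0$, the automaton $\cA(K_2,\mu_0)$ is effectively isomorphic to $\cA(K,\mu)$, with $\Delta$ corresponding to $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\cM$ as a counter system. A coin flip is a location with two unconditional rules. On entry to $w_\Theta$ the flags are set to display $\Theta$, and after the input they are cleared. Lemma~\ref{lem:compile} gives $K_2$. For fixed $e$, each state $q$ has exactly one stable marking, and each of the two can be computed from the other. It remains to give samplers.

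For (1), the programs compute the finite list of initial or successor states and select any member by a bounded number of coin flips. Every branch halts, so the network is well behaved.

For (2), the programs simulate $K$ until a stable marking appears, selecting each enabled instantaneous activity by a bounded number of coin flips. They have an infinite branch exactly when $K$ has an infinite instantaneous sequence.
\end{proof}

Part (1) contains \cite[Theorem~3.15]{Mov25}.

\subsection{Semilinear Selection}

We use three classical facts. The semilinear subsets of $\Z^m$ are the Presburger-definable ones. Each is a finite union of linear sets with linearly independent periods \cite{GS64,GS66}. A Presburger-definable function is affine, with rational coefficients, on each member of a finite semilinear partition of its domain \cite[Lemma~4.3]{CDS14}. In particular it grows at most linearly.

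\begin{definition}[Pumpable set]
A set $X\subseteq\Z^m$ is \emph{pumpable} if there are a well-quasi-order $(\Omega,\le)$ and a surjection $e:\Omega\to X$ such that, for every $\rho\in\Omega$, the set
\[
\Pi_\rho=\{e(\rho')-e(\rho):\rho'\ge\rho\}
\]
is closed under addition.
\end{definition}

A relation $R$ on $\N^d$ is \emph{monotone} if $(x,y)\in R$ implies $(x+z,y+z)\in R$ for all $z\in\N^d$.

\begin{lemma}[Closure properties]\label{lem:closure}
Semilinear sets are pumpable. Pumpable sets are closed under finite unions, products, intersections, and linear images, and hence under composition of relations. If $R$ is monotone and pumpable, its reflexive transitive closure $R^*$ is pumpable.
\end{lemma}

\begin{proof}
For a linear set with $r$ periods take $\Omega=\N^r$. For unions and products take disjoint unions and products of the orders. For a linear image keep the order. For an intersection take the pairs $(\rho_1,\rho_2)$ with $e_1(\rho_1)=e_2(\rho_2)$. The set attached to such a pair is $\Pi_{\rho_1}\cap\Pi_{\rho_2}$.

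Let $(\Omega,e)$ present $R$. By Dickson's lemma we may refine the order so that $e$ is monotone. This intersects each $\Pi_\rho$ with $\N^{2d}$. Consider the paths $x_0\,\rho_1\,x_1\cdots\rho_n\,x_n$, $n\ge0$, with $e(\rho_i)=(x_{i-1},x_i)$, and map each to $(x_0,x_n)$. Compare two paths by comparing their sources, comparing their targets, and embedding the word $\rho_1\cdots\rho_n$ as in Higman's lemma. This is a well-quasi-order.

Fix a path. The paths above it change its endpoints by exactly the pairs $(s_0,t_n)$ that come from families $s_i,t_i\in\N^d$ with
\[
(x_i+s_i,x_i+t_i)\in R^*\quad(0\le i\le n),\qquad
(t_{i-1},s_i)\in\Pi_{\rho_i}\quad(1\le i\le n).
\]
The sum of two such families is again one. For the second condition this is the hypothesis. For the first, monotonicity leads from $x_i+s_i+s_i'$ to $x_i+t_i+s_i'$ and then to $x_i+t_i+t_i'$.
\end{proof}

\begin{lemma}[Semilinear lifting]\label{lem:lift}
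Let $X\subseteq\Z^m$ be pumpable, let $\pi:\Z^m\to\Z^d$ be linear, and let $Y\subseteq\pi(X)$ be semilinear. Then $Y\subseteq\pi(S)$ for some semilinear $S\subseteq X$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. It suffices to treat $Y=b+\N p_1+\dots+\N p_k$ with independent periods, so that $k\le d$. Replace $X$ by the pumpable set
\[
\{(n,x)\in\N^k\times X:\pi(x)=b+\textstyle\sum_i n_ip_i\}
\]
and $\pi$ by the projection to $n$. If $k<d$, the induction hypothesis applies. We may thus assume that $\pi(X)=Y=\N^d$.

Call a subset of $\N^d$ \emph{liftable} if it lies in $\pi(S)$ for a semilinear $S\subseteq X$. Finite sets and finite unions of liftable sets are liftable. By compactness it suffices to prove the following for each real unit vector $v\ge0$: the set of all sufficiently long $y\in\N^d$ with $y/|y|$ sufficiently close to $v$ is liftable.

Let $V\subseteq\mathbb R^d$ be the smallest subspace that is defined over $\mathbb Q$ and contains $v$. Put $\Lambda=V\cap\Z^d$ and $f=\pi\circ e$. Call $\rho\in\Omega$ \emph{good} if $v$ is interior, relative to $V$, to the real convex cone generated by $\pi(\Pi_\rho)\cap V$.

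\emph{Claim. For all $y\in\N^d$ and all integers $D\ge1$, some good $\rho$ has $f(\rho)\in y+D\Lambda$.}

Suppose not. We construct nonempty relatively open sets $O_1\supseteq O_2\supseteq\cdots$ in $y+V$, each closed under adding nonnegative multiples of $v$. Let $O_1$ consist of the points that are positive on the support of $v$. All its points are nonnegative, because $V$ vanishes outside that support.

By Kronecker's theorem, every ray in direction $\pm v$ is dense in the torus $V/D\Lambda$. Hence $O_n$ contains a point of $y+D\Lambda$. This point lies in $\N^d$, so it equals $f(\rho_n)$ for some $\rho_n$, which is not good. By separation there is a nonzero linear form $\varphi_n$ on $V$ that is nonnegative on $\pi(\Pi_{\rho_n})\cap V$ and satisfies $\varphi_n(v)\le0$. The set
\[
O_{n+1}=\{z\in O_n:\varphi_n(z-f(\rho_n))<0\}
\]
has the required properties. For $n'>n$ we get $\varphi_n(f(\rho_{n'})-f(\rho_n))<0$, and therefore $\rho_n\not\le\rho_{n'}$. This is impossible in a well-quasi-order, which proves the claim.

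Choose good elements $\omega_1,\dots,\omega_s$ such that every good element lies above one of them. The sets $X_i=e(\omega_i)+\Pi_{\omega_i}\subseteq X$ are pumpable, being presented by the elements above $\omega_i$. Choose a finite set $F_i\subseteq\Pi_{\omega_i}$ such that $\pi(F_i)\subseteq V$ generates a cone with $v$ in its interior relative to $V$. Write $\langle F_i\rangle$ for the monoid generated by $F_i$. Then $X_i+\langle F_i\rangle\subseteq X_i$.

Let $D$ be a common multiple of the indices in $\Lambda$ of all lattices spanned by a basis of $V$ contained in some $\pi(F_i)$. By Carath\'eodory's theorem, every point of $D\Lambda$ in the cone of $\pi(F_i)$ belongs to $\pi(\langle F_i\rangle)$.

Let $\kappa:\Z^d\to\Z^{d-\dim V}$ be linear with kernel $\Lambda$. For a residue class $r\in(\Z/D\Z)^d$, put $X_{i,r}=\{x\in X_i:\pi(x)\equiv r\}$. By the claim, the sets $\kappa\pi(X_{i,r})$, $1\le i\le s$, cover the semilinear set $\kappa(\{y\in\N^d:y\equiv r\})$. Apply the induction hypothesis to $\bigcup_i X_{i,r}\times\{i\}$. It gives semilinear sets $S_{i,r}\subseteq X_{i,r}$ whose images still cover.

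Thus, for each $y\in\N^d$ with residue $r$, there are $i$ and $x\in S_{i,r}$ with $\kappa\pi(x)=\kappa(y)$. Then $y-\pi(x)\in\Lambda\cap D\Z^d=D\Lambda$. For each $r$ we can choose $x$ as a Presburger-definable function of $\kappa(y)$, so that $|x|=O(1+|\kappa(y)|)$.

The real extension of $\kappa$ vanishes at $v$. Hence $|x|/|y|\to0$ as $|y|\to\infty$ and $y/|y|\to v$. Eventually $y-\pi(x)$ lies in the cone of $\pi(F_i)$, and then $y\in\pi(S_{i,r}+\langle F_i\rangle)$. The finitely many sets $S_{i,r}+\langle F_i\rangle$ are semilinear subsets of $X$, as required.
\end{proof}

\begin{proposition}[Selection of a stable outcome]\label{prop:select}
For every nested network, the relation $\Rightarrow$ is pumpable. Moreover, there is a Presburger-definable partial function $g$ on markings such that $g(\nu)$, when defined, is a stable outcome of $\nu$, and $g(\nu)$ is defined whenever no infinite instantaneous sequence starts at $\nu$.
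\end{proposition}

\begin{proof}
Let $\varnothing=I_0\subset\dots\subset I_k$ include all inhibitor sets of instantaneous activities. An activity has \emph{level} $j$ if its inhibitor set is $I_j$. Let $Z_j$ be the semilinear one-step relation of level $j$. Let $R_j$ be reachability using levels at most $j$, with $R_{-1}$ the identity. We write compositions from left to right.

Let $T_j$ be the restriction of $Z_jR_{j-1}$ to pairs of markings that vanish on $I_j$. It is monotone as a relation on the remaining places. Taking $T_j^*$ within these markings, we have
\[
R_j=R_{j-1}\ \cup\ R_{j-1}\,T_j^*\,Z_j\,R_{j-1}.
\]
By Lemma~\ref{lem:closure} and induction, all $T_j$ and $R_j$ are pumpable, and $R_k$ is $\Rightarrow$.

Let $B$ be the set of markings $\nu$ for which there are $j$ and $\nu_1\le\nu_2$ with $\nu\Rightarrow\nu_1$ and $(\nu_1,\nu_2)\in T_jT_j^*$. This set is pumpable. An infinite sequence starts at each $\nu\in B$, since $T_j$ is monotone. Conversely, consider an infinite sequence from $\nu$, and let $j$ be the largest level used infinitely often. From some point on, the markings just before completions of level $j$ form an infinite $T_j$-chain. Dickson's lemma gives $\nu\in B$.

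The stable markings form a semilinear set. Therefore
\begin{equation}\label{eq:cover}
X=\{(\nu,\nu',1):\nu\Rightarrow\nu',\ \nu'\text{ stable}\}\ \cup\ \{(\nu,0,0):\nu\in B\}
\end{equation}
is pumpable, and its first projection is the set of all markings. Lemma~\ref{lem:lift} gives a semilinear $S\subseteq X$ with the same projection. Let $g(\nu)$ be the lexicographically least $\nu'$ with $(\nu,\nu',1)\in S$. It exists whenever $\nu\notin B$.
\end{proof}

\subsection{Modeling Power with Nested Inhibitor Gates}

\begin{definition}[Presburger automaton]
A \emph{Presburger automaton} is a deterministic controlled automaton with state set $\N^d$ and one initial state, in which each pair $(a,c)$ acts by a Presburger-definable partial function $f_{a,c}$.
\end{definition}

A \emph{register} $Y$ is a pair of counters $Y^+,Y^-$, called its \emph{rails}. Its value, also written $Y$, is $Y^+-Y^-$. To add an integer to a register is to add its absolute value to the rail of its sign.

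\begin{theorem}[Nested inhibitor gates]\label{thm:nested}
For a deterministic controlled automaton $\cA$ with one initial state, the following are equivalent.
\begin{enumerate}
\item $\cA$ is equivalent to a Presburger automaton.
\item $\cA$ is equivalent to $\cA(K,\mu_0)$ for a well-behaved plain network without inhibitor gates.
\item $\cA$ is equivalent to $\cA(K,\mu_0)$ for a well-behaved nested network.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (3).

\emph{From (3) to (1).}
Take $g$ from Proposition~\ref{prop:select}. For stable $\mu$ and feasible $(a,c)$, put $f_{a,c}(\mu)=g(\operatorname{post}(\mu,a,c))$. These partial functions are Presburger definable because $K$ is plain. With initial state $g(\mu_0)$ they define a subautomaton of $\cA(K,\mu_0)$. By well-behavedness, it retains exactly one successor for each feasible pair at each of its reachable states.

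Suppose that $\mu$ is bisimilar to a state $q$ of $\cA$. Since $\cA$ is deterministic, \emph{every} $(a,c)$-successor of $\mu$ is bisimilar to the $(a,c)$-successor of $q$. Likewise, every outcome of $\mu_0$ is bisimilar to the initial state. So the bisimulation restricts to the subautomaton.

\emph{From (1) to (2).}
By piecewise affinity and quantifier elimination, there are $D\ge1$ and an integer affine map $\lambda:\Z^d\to\Z^k$ with the following property. Write $x=Dw+r$ with $r\in\{0,\dots,D-1\}^d$. The \emph{type} $(r,\sgn\lambda(x))$ determines $\adm(x)$. For each admissible pair, it also determines an integer affine map $h$ with $f_{a,c}(x)=h(w)$. Indeed, it suffices to list in $\lambda$ all inequalities that define the pieces, and to let $D$ be a multiple of all moduli and denominators.

We build a counter system without tests. It has vectors of registers $X,W^0,W^1$ of dimension $d$ and $Z^0,Z^1$ of dimension $k$. Its main locations are $(p,h,r,s)$, where $p\in\{0,1\}$ and $s\in\{-1,0,1\}^k$. Such a location has the following rules, for each sign $\sigma$ and each index.
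\begin{enumerate}
\item[(a)] Remove a token from rail $\sigma$ of $W_i^{1-p}$. Add $\sigma(h(e_i)-h(0))$ to $X$ and $\sigma(\lambda h(e_i)-\lambda h(0))$ to $Z^p$, where $e_i$ is the $i$th unit vector.
\item[(b)] Remove a token from rail $\sigma$ of $X_i$. Add $\sigma$ to $r_i$ modulo $D$, and add the carry, which lies in $\{-1,0,1\}$, to $W_i^p$.
\item[(c)] If $s_j\ne\sigma$, remove a token from rail $\sigma$ of $Z_j^p$ and add $\sigma$ to $s_j$.
\item[(d)] Remove a token from rail $\sigma$ of $Z_j^{1-p}$.
\end{enumerate}
The input $(a,c)$ leads to an auxiliary location with one rule. Let $h'$ be the map determined by $(r,s)$ and $(a,c)$. The rule adds $h'(0)$ to $X$, adds $\lambda h'(0)$ to $Z^{1-p}$, and moves to $(1-p,h',0,0)$. The system starts with empty counters and a rule of the same form, with $h'$ constantly equal to the initial state. Every rule also replaces the current flags by those displaying the admissible pairs of the type $(r,s)$ of its target. If no vector has this type, it displays $\varnothing$.

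We claim that each reachable stable configuration satisfies the following, where $x$ is the current state of the automaton: all rails of $W^{1-p}$, $X$, and $Z^{1-p}$ are empty, $x=DW^p+r$, and $s=\sgn\lambda(x)$.

Consider the run after an input, and let $p$ and $h$ be the new values. By induction, $W^p$ and $Z^p$ were empty, and $W^{1-p}$ held $w$. Rule (a) applies finitely often, because $W^{1-p}$ receives no tokens. Hence so do (b)--(d), and every run terminates.

At the end, $W^{1-p}$, $X$, and $Z^{1-p}$ are empty. The total added to $X$ is $h(w)$, so $DW^p+r=h(w)$. Similarly $Z^p+s=\lambda h(w)$. Since (c) does not apply, each rail of $Z_j^p$ whose sign differs from $s_j$ is empty. Thus $s=\sgn\lambda h(w)$, which proves the claim. The initial run is handled in the same way.

Relating each stable configuration to its $x$ is therefore a bisimulation. Lemma~\ref{lem:compile} completes the proof.
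\end{proof}

\begin{corollary}[Optimality]\label{cor:optimal}
If $|\Sigma\times C|\ge2$, some deterministic automaton satisfies the hypotheses of \cite[Theorem~3.15]{Mov25} but is not equivalent to the automaton of any well-behaved nested network. In particular, Theorem~\ref{thm:two}(1) fails with one inhibitor gate, even if the network may depend on the automaton and only equivalence is required.
\end{corollary}

\begin{proof}
A Presburger automaton can follow a word in time polynomial in its length, because each step increases the bit length of the state by at most a constant. By the time hierarchy theorem, there is a decidable set $H\subseteq\N$ for which $n\in H$ cannot be decided in time polynomial in $n$.

Take distinct pairs $\alpha,\beta$, the state set $\N$, and the initial state $0$. Let $n\xrightarrow{\alpha}n+1$ for all $n$, and $n\xrightarrow{\beta}n$ for $n\in H$. The word $\alpha^n\beta$ can be performed exactly when $n\in H$. So this automaton is not equivalent to a Presburger automaton, and Theorem~\ref{thm:nested} applies.
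\end{proof}

\section{Probabilistic Models}

\subsection{Model Structure and Behavior}

We now give all enabled instantaneous activities \emph{unit weight}, so that one of them is selected uniformly. Each marking then has a distribution on its outcomes, and the network realizes a controlled probabilistic automaton (CPA). The network is \emph{almost surely well behaved} if $\Delta$ has probability zero initially and after each feasible pair at each reachable stable marking.

\begin{definition}[Computable CPA]
A CPA $\cU=(Q,\Sigma,C,\mathsf P,\nu_0)$ has an initial distribution $\nu_0$ and a distribution $\mathsf P(q,a,c,\cdot)$ on $Q$ for each $(a,c)\in\adm(q)$. It is \emph{computable} if $Q\subseteq\N$ is decidable, $\adm$ is computable, and the numbers $\nu_0(q)$ and $\mathsf P(q,a,c,q')$ are uniformly computable reals. Supports may be infinite.
\end{definition}

\subsection{Exact Modeling Power}

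\begin{theorem}[Exact realization]\label{thm:exact}
For every computable CPA $\cU$ there is a marking $\mu_0$ such that $(K_2,\mu_0)$, with unit weights, is almost surely well behaved and realizes a CPA effectively isomorphic to $\cU$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compile}, the coins of $\cM$ are fair. It suffices to sample a uniformly computable distribution $(p_n)$, which we do by the interval method \cite{HH97}.

Write each $p_n$ effectively as a series of nonnegative rationals. Enumerate all the terms and place them as consecutive intervals in $[0,1)$, each labeled by its $n$. At stage $k$, read the $k$th bit of a uniform random number. If the resulting dyadic interval lies in one of the first $k$ intervals, return its label.

The intervals have total length one. So the procedure halts almost surely and returns $n$ with probability $p_n$. It can return $n$ only if $p_n>0$. The correspondence between states and stable markings is as in Theorem~\ref{thm:two}.
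\end{proof}

\subsection{Modeling Power without Inhibitor Gates}

A \emph{strategy} $\sigma$ assigns a distribution on $\adm(q_n)$ to each history
\[
q_0(a_0,c_0)q_1\cdots q_n
\]
with $\adm(q_n)\ne\varnothing$. It combines the selection of activities with a control policy. It induces a law $\Pr_\cU^\sigma$ on maximal histories, finite or infinite.

A strategy can also be run on a network, given a partial \emph{decoding} $\psi$ from stable markings to $\N$. At a stable marking $\mu$, suppose that $\psi(\mu)$ is a state of $\cU$ and that the feasible pairs are exactly $\adm(\psi(\mu))$. We then append $\psi(\mu)$ to the history and let $\sigma$ select the next pair, if there is one. In every other case, and in case of divergence, the history ends with a failure symbol. Let $\Pr_{\mu_0}^\sigma$ be the resulting law.

\begin{theorem}[Simulation with standard gates]\label{thm:zero}
There are a plain network $K_0$ with unit weights and no inhibitor gates, and a computable decoding $\psi$, both depending only on $\Sigma$ and $C$, with the following property. For every computable CPA $\cU$ and every $\varepsilon>0$, there is an initial marking $\mu_0$ such that
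\[
\bigl|\Pr\nolimits_{\mu_0}^\sigma(\mathcal E)-\Pr\nolimits_\cU^\sigma(\mathcal E)\bigr|\le\varepsilon
\]
for every strategy $\sigma$ and every measurable set $\mathcal E$ of finite or infinite histories.
\end{theorem}

The proof occupies the next three subsections. We simulate $\cM$ on the sampler of Theorem~\ref{thm:exact}. We may assume that every location of $\cM$ has an instruction, that waits accept all inputs, and that the first instruction is neither a coin flip nor a wait. By doubling the locations, we give each a \emph{parity}, namely the number of inputs consumed so far modulo two.

\subsection{Construction of the Network}

We define a counter system without tests and let $K_0$ be its compilation. The locations are the \emph{modes} $m=(p,a,c)\in\{0,1\}\times\Sigma\times C$. The input $(a',c')$ leads to $(1-p,a',c')$, and nothing else changes the mode. The counters are the rails of the following registers:
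\begin{itemize}
\item a \emph{clock} $(A,B)$, two \emph{fuels} $G_0,G_1$, and a \emph{coin} $R$;
\item three \emph{magnitudes} $X=(X_0,X_1,X_2)$;
\item the \emph{indicators}: $Z_1$, $Z_2$, one register for each location of $\cM$, and one register for each flag, whose positive rail is that flag;
\item a \emph{buffer} $Y'$ for each magnitude or indicator $Y$.
\end{itemize}

\emph{Encoding.}
The \emph{code} of a configuration $(\ell,n_1,n_2)$ of $\cM$ has
\[
X_0=1,\qquad X_i=2^{-n_i},\qquad Z_i=4X_i-3X_0\quad(i=1,2).
\]
The indicator of $\ell$ is $1$. If $\ell$ is a wait location $w_\Theta$, so are the indicators of the flags that display $\Theta$. The other location and flag indicators are $-1$. All indicators thus have absolute value in $[1,3]$, and $Z_i>0$ exactly when $n_i=0$.

The signs of the indicators determine the next step of $\cM$, if a coin flip is resolved by $\sgn R$ and a wait by the pair in the mode. Suppose that this step changes $n_i$ by $\delta_i\in\{-1,0,1\}$, and put $n_0=\delta_0=0$. Let $J$ be the integer matrix that maps $X$ to the vector with entries
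\[
\hat X_i=16\cdot2^{-\delta_i}X_i,\qquad \hat Z_i=4\hat X_i-3\hat X_0,
\]
and $\pm\hat X_0$ for the other indicators, with the signs of the next code. Thus $J$ maps the magnitudes of a code to $16$ times the next code. For sign patterns that determine no step, put $J=0$.

The decoding $\psi$ rounds $\log_2(X_0/X_1)$ to the nearest integer and returns the exponent of $3$ in that integer, whenever these operations make sense.

\emph{The drift.}
We assign to each register $Y$ an integer $F_Y$ that depends only on the mode and the signs of the registers. Entries not listed are zero.
\begin{center}\small
\begin{tabular}{clcl}
\toprule
Quadrant & Clock & $(F_A,F_B)$ & Other drifts\\
\midrule
0 & $A>0,\ B\ge0$ & $(-1,2)$ & magnitudes: $-100\sgn X$\\
 & & & vector of buffers: $100\,J\sgn X$\\
1 & $A\le0,\ B>0$ & $(-2,-1)$ & each indicator $Y$: $-100\sgn Y$\\
2 & $A<0,\ B\le0$ & $(1,-2)$ & each buffer $Y'$: $-100\sgn Y'$\\
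 & & & its register $Y$: $100\sgn Y'$\\
 & & & $R$: $-100\sgn R$\\
3 & $A\ge0,\ B<0$ & $(2,1)$ & $R$: $\sgn R$\\
\bottomrule
\end{tabular}
\end{center}
Both fuels have drift $1$, with one exception. The system is \emph{draining} if the clock is in quadrant~3 and the only positive location indicator is that of a wait location whose parity equals the mode parity $p$. Then $F_{G_p}=-99$ and $F_{G_{1-p}}=101$.

\emph{The rules.}
A set of rails is \emph{clean} if it contains at most one rail of each register. A configuration is clean if its set $S$ of positive rails is clean, and $S$ then determines all signs. For a mode $m$ of parity $p$, let $\phi_{m,Y}(S)=F_Y$ if $S$ is clean and contains $G_p^+$. Let $\phi_{m,Y}(S)=0$ otherwise. M\"obius inversion gives integers $\gamma_{m,Y}(T)$ with
\[
\phi_{m,Y}(S)=\sum_{T\subseteq S}\gamma_{m,Y}(T),
\]
and $\gamma_{m,Y}(T)=0$ unless $G_p^+\in T$. Fix an integer $W\ge1$ that bounds all $|\gamma_{m,Y}(T)|$.

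For each register $Y$ and each set $T\ni G_p^+$, mode $m$ has $W\pm\gamma_{m,Y}(T)$ copies of the rule that requires $T$, restores it, and adds one token to $Y^\pm$. If $G_p^+\in S$, the number of applicable rules that increase $Y^\pm$ is therefore
\begin{equation}\label{eq:count}
W2^{|S|-1}\pm\phi_{m,Y}(S).
\end{equation}
Each mode has the same number $N_0$ of these rules. For each register, add $4N_0$ copies of a \emph{cancellation} rule, which removes one token from each of its rails. Let $N$ be the total number of rules per mode. A configuration is stable exactly when it is clean and $G_p\le0$.

\emph{The initial configuration.}
Let $n=2^e$ be the initial value of the first counter of $\cM$, and let $L$ be a large multiple of $2^n$. We start in a clean configuration with mode parity $0$. The magnitudes and indicators are $L$ times the initial code, $A=G_0=G_1=L$, and all other registers are zero.

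\subsection{Control of Fluctuations}

Fix a deterministic strategy. Once the recorded history has ended, we keep supplying a fixed default input, feasible or not. This continuation serves only the analysis.

We run the system in \emph{ticks}. In a tick, one of the $N$ rules of the current mode is drawn uniformly and is executed if it applies. Deleting the idle ticks gives the original law. Whenever a configuration is stable, the input is applied before the next tick. If the configuration is still stable afterwards, the process is \emph{killed}.

A tick changes the value of at most one register, and by at most one. By \eqref{eq:count}, the expected change of $Y$ is $2F_Y/N$ at a clean configuration and zero otherwise. Put
\[
u(t)=\frac2N\,\#\{r<t:\text{tick $r$ starts in a clean configuration}\}
\]
and $\eta(t)=(L+u(t))^{2/3}$. All constants in $O(\cdot)$ below depend only on the fixed system. We take $L$ sufficiently large in terms of $n$ and $\varepsilon$, independently of the strategy.

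\begin{lemma}[Fluctuations]\label{lem:noise}
There is an event $\cG$ of probability at least $1-\varepsilon$ on which the process is never killed, $u(t)\to\infty$, and, for all registers $Y$ and all $s\le t$,
\begin{equation}\label{eq:drift}
Y(t)-Y(s)=\sum_{s\le r<t}F_Y(r)\,\bigl(u(r+1)-u(r)\bigr)+O(\eta(t)).
\end{equation}
On $\cG$, if the clock stays in quadrant~3 during $[s,t)$, then also
\begin{equation}\label{eq:escape}
|R(t)|\ge u(t)-u(s)-O(\eta(t)).
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\sum_Y\min(Y^+,Y^-)$. Consider the martingale parts of the Doob decompositions of the registers, of $|R|$, and of $V$, stopped at killing. They start at zero and have increments at most $2$ in absolute value. Let $\cG$ be the event that all are bounded in absolute value by $(L+t)^{2/3}$ at every time $t$. By Azuma's inequality, its complement has probability
\[
O\Bigl(\sum_{t\ge1}\exp\bigl(-(L+t)^{1/3}/8\bigr)\Bigr),
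\]
which is at most $\varepsilon$ for large $L$.

We argue on $\cG$, at first up to killing. The expected change of $V$ is at most $N_0/N$ at a clean tick and at most $-3N_0/N$ otherwise. Since $V(0)=0$ and $V\ge0$, at most $t/4+O((L+t)^{2/3})$ of the first $t$ ticks are not clean. Hence $L+t=O(L+u(t))$, and \eqref{eq:drift} follows.

At a clean tick in quadrant~3, the expected change of $|R|$ is $2/N$ if $R\ne0$. It is at least $2W/N$ if $R=0$, by \eqref{eq:count}. At a tick that is not clean, it is nonnegative by convexity. This gives \eqref{eq:escape}.

The drifts of the two fuels always add up to $2$, so
\begin{equation}\label{eq:fuel}
G_0(t)+G_1(t)=2L+2u(t)+O(\eta(t))>0.
\end{equation}
Killing would require both fuels to be nonpositive. So it never occurs, and $u(t)\to\infty$.
\end{proof}

In the rest of this subsection we work on $\cG$. Let $Y$ be a register or its negative, and let $b\ge0$. Suppose that its drift is at most $-b$ at each clean tick in $[s,t)$ at which $Y>0$. Then
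\begin{equation}\label{eq:barrier}
Y(t)\le\max\{Y(s)-b(u(t)-u(s)),\,0\}+O(\eta(t)).
\end{equation}
To see this when $Y(t)>0$, apply \eqref{eq:drift} from just after the last time at which $Y\le0$, or from $s$ if there is no such time.

\begin{lemma}[Fuel]\label{lem:fuel}
Both fuels are always at least $-O(\eta(t))$. A stable configuration occurs only if the system has been draining at some tick since the last input, or since the start if there has been no input.
\end{lemma}

\begin{proof}
At a clean tick the current fuel $G_p$ is positive, and the other fuel has positive drift. The first assertion follows from \eqref{eq:barrier} for $-G_i$.

At an input at time $s$, the old fuel is nonpositive. By \eqref{eq:fuel}, the new one is at least $L+u(s)-O(\eta(s))$. The same bound holds at $s=0$. Without draining, \eqref{eq:drift} gives $G_p(t)\ge L+u(t)-O(\eta(t))>0$, which excludes stability.
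\end{proof}

Put $L_k=2^kL$, and read quadrant numbers modulo four.

\begin{lemma}[Clock]\label{lem:clock}
There are times $0=t_0<t_1<\cdots$ with
\[
u(t_k)\le2L_k,\qquad 0.8L_k\le u(t_{k+1})-u(t_k)\le1.2L_k,
\]
such that the clock is in quadrant $k$ at time $t_k$. During \emph{stage} $k$, the interval $[t_k,t_{k+1})$, it is in quadrant $k$ or $k-1$. The latter occurs only while $u(t)-u(t_k)=O(L_k^{2/3})$.
\end{lemma}

\begin{proof}
The quadrants and the clock drift are invariant under rotation by a right angle, so we describe the case $k\equiv0$. Assume inductively that $u(t_k)\le2L_k$ and that the clock at $t_k$ is $(\alpha_k,0)$, where $|\alpha_k/L_k-1|\le0.1$. Let $t_{k+1}$ be the next time at which $A=0$.

Write $\tau=u(t)-u(t_k)$, and consider times up to $t_{k+1}$ with $\tau\le2L_k$. For these, $\eta(t)=O(L_k^{2/3})$. While $A>0$, the clock is in quadrant 0 or 3, and $F_B\ge1$. Hence $B\ge\tau-O(L_k^{2/3})$, so quadrant~3 occurs only while $\tau=O(L_k^{2/3})$. Now \eqref{eq:drift} gives
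\[
A=\alpha_k-\tau+O(L_k^{2/3}),\qquad B=2\tau+O(L_k^{2/3}).
\]
So $t_{k+1}$ occurs at $\tau=\alpha_k+O(L_k^{2/3})$. The clock is then $(0,\alpha_{k+1})$, with $\alpha_{k+1}=2\alpha_k+O(L_k^{2/3})$. The relative errors add up to $O(\sum_kL_k^{-1/3})=O(L^{-1/3})$, which closes the induction for large $L$.
\end{proof}

Drifts are bounded. The initial part of stage $k$ in which quadrant $k-1$ may occur therefore changes each register by only $O(L_k^{2/3})$. With this error, we may apply \eqref{eq:drift}, \eqref{eq:escape}, and \eqref{eq:barrier} as if the whole stage were spent in quadrant $k$. \emph{Round} $j$ consists of stages $4j,\dots,4j+3$.

\begin{lemma}[Simulation]\label{lem:sim}
Round $j$ performs step $j$ of $\cM$, with a coin flip resolved by $\sgn R(t_{4j})$. This sign is nonzero for $j\ge1$. If the step leads to a wait location $w_\Theta$ with counters $(2^e3^q,0)$, exactly one stable configuration occurs in the round. It displays $\Theta$ and decodes to $q$. If the step does not lead to a wait, none occurs. In stage $4j+2$ there is a tick at which the clock is in quadrant~2 and $R=0$.
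\end{lemma}

\begin{proof}
Write $\lambda=L_{4j}=16^jL$, and let $(\ell,n_1,n_2)$ be the configuration of $\cM$ before step $j$. We maintain the following at time $t_{4j}$, after any input at that time.
\begin{enumerate}
\item[(a)] $\theta_j:=\max_{0\le i\le2}|2^{n_i}X_i/\lambda-1|\le1/100$.
\item[(b)] Each indicator is within $\lambda/2$ of $\lambda$ times its value in the code, and the buffers are $O(\lambda^{2/3})$.
\item[(c)] $|R|\le\lambda$, and $|R|\ge\lambda/4$ if $j\ge1$.
\item[(d)] If $\ell$ is not a wait, its parity is that of the mode. If $\ell$ is a wait, its input has been applied and the parities differ. There has been no draining since the last input or the start.
\end{enumerate}
These hold for $j=0$. In this proof, $\approx$ denotes equality up to $O(\lambda^{2/3})$.

\emph{First stage.}
The indicators keep their signs, and so does $R$ if $j\ge1$. By (d) and Lemma~\ref{lem:fuel}, there is no draining and no input, even during visits to quadrant~3. So $J$ is constant and is the matrix of step $j$. The vector of buffers plus $JX$ has zero drift. By \eqref{eq:barrier} for $\pm X_i$, the stage ends with $X\approx0$. The vector of buffers is then $\approx JX(t_{4j})$, and by (a) its entries are at most $70\lambda$ in absolute value.

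\emph{Second stage.}
The indicators start at most $4\lambda$ in absolute value. They end $\approx0$ by \eqref{eq:barrier}.

\emph{Third stage.}
This stage lasts at least $3.2\lambda$ in $u$. So the buffers and $R$ end $\approx0$, with a constant that does not depend on earlier rounds. Each sum $Y+Y'$ has zero drift, so the vector of magnitudes and indicators becomes $\approx JX(t_{4j})$. After the clock has settled in quadrant~2, $R$ must take the value $0$. Otherwise it would keep one sign, and \eqref{eq:drift} would make $|R|$ negative. Quadrant~3 is not visited in the second and third stages, so no input occurs in them.

\emph{Fourth stage.}
The vector of magnitudes and indicators stays $\approx JX(t_{4j})$. The new counter values are at most $n+j+1$. Throughout the stage, the relative error in (a), taken for the new configuration and the scale $16\lambda$, is therefore at most
\[
\theta_j+O(2^{n+j}\lambda^{-1/3})=\theta_j+O(2^nL^{-1/3}2^{-j/3}).
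\]
Since $\theta_0=0$, these errors remain $O(2^nL^{-1/3})$ over all rounds. This gives (a) for large $L$. Each indicator is then within $0.07\cdot16\lambda+O(\lambda^{2/3})$ of its intended value, which gives (b). The stage lasts between $6.4\lambda$ and $9.6\lambda$. By \eqref{eq:drift} and \eqref{eq:escape}, it ends with $4\lambda\le|R|\le16\lambda$, which is (c).

The new location has the parity of the mode. If it is not a wait, there is no draining and no stable configuration. Suppose that it is a wait, and put $k=4j+3$. By \eqref{eq:fuel} and Lemmas~\ref{lem:fuel} and~\ref{lem:clock}, we have $G_p(t_k)\le7L_k$. If no input occurred during the stage, then
\[
G_p(t_{k+1})\le7L_k-99\cdot0.8L_k+O(L_k^{2/3}),
\]
contrary to Lemma~\ref{lem:fuel}. So a stable configuration occurs. It is clean, so its flags are positive exactly when their indicators are, and it displays $\Theta$. The bound in (a) gives $|\log_2(X_0/X_1)-n_1|<1/2$ for the new value of $n_1$, so the decoding is correct. The input flips the mode parity and ends the draining. Hence there is no second stable configuration, and (d) holds.
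\end{proof}

\subsection{Random Choices}

\begin{lemma}[Fair coins]\label{lem:coins}
There are random variables $\xi_1,\xi_2,\ldots\in\{-1,0,1\}$ such that $\xi_j=\sgn R(t_{4j})$ on $\cG$ and
\[
\Pr(\xi_1=s_1,\dots,\xi_j=s_j)\le2^{-j}\qquad\text{for all }s_1,\dots,s_j\in\{-1,1\}.
\]
\end{lemma}

\begin{proof}
We define stopping times without reference to $\cG$. Put $\tau_0=0$. Let $\beta_j$ be the first time at or after $\tau_j$ at which the clock is in quadrant~2 and $R=0$. Let $\tau_{j+1}$ be the next time at which the clock is in quadrant~0. Put $\xi_{j+1}=\sgn R(\tau_{j+1})$ if this time is reached, and $\xi_{j+1}=0$ otherwise. By Lemmas~\ref{lem:clock} and~\ref{lem:sim}, $\tau_j=t_{4j}$ on $\cG$.

Consider the exchange of the rails $R^+$ and $R^-$. Outside quadrant~0, it negates $\phi_{m,R}$ and preserves every other $\phi_{m,Y}$. It also preserves $|S|$ and the cancellation rules. By \eqref{eq:count}, it commutes there with the transition probabilities of a tick. It affects neither stability, nor the flags, nor the decoding, and hence it does not affect the inputs or killing.

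The configuration at $\beta_j$ is fixed by the exchange. Given the past at $\beta_j$, the law of the path up to $\tau_{j+1}$ is therefore invariant under it. So $\xi_{j+1}=1$ and $\xi_{j+1}=-1$ have equal conditional probabilities, each at most $1/2$. The lemma follows by induction on $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $\sigma$ be deterministic. For $s\in\{-1,1\}^{\{1,2,\dots\}}$, let $h(s)$ be the history produced by $\cM$ under $\sigma$ when a coin flip at step $j$ returns $s_j$. Whether step $j$ is a coin flip depends only on the earlier signs. So, for independent fair signs, $h(s)$ has law $\Pr_\cU^\sigma$.

On $\cG$, all $\xi_j$ are nonzero and the history of the network is $h(\xi)$, by Lemmas~\ref{lem:compile} and~\ref{lem:sim}. By Lemma~\ref{lem:coins}, the law of $\xi$, restricted to sequences without zeros, is dominated by the fair-coin measure on cylinders, and hence on all Borel sets. Therefore
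\[
\Pr\nolimits_{\mu_0}^\sigma(\mathcal E)\le\Pr\nolimits_\cU^\sigma(\mathcal E)+\varepsilon .
\]
Applying this to the complement of $\mathcal E$ gives the other inequality.

A randomized strategy is a mixture of deterministic ones, obtained by drawing its choices for all finite histories in advance. Since $L$ does not depend on the strategy, the bound passes to mixtures.
\end{proof}

\subsection{Necessity of the Error}

\begin{proposition}\label{prop:eps}
Let a plain network with unit weights and no inhibitor gates be almost surely well behaved. Suppose that its automaton, with $\Delta$ deleted, is equivalent to a deterministic automaton $\cA$ with one initial state. Then $\cA$ is equivalent to a Presburger automaton. Consequently, if $|\Sigma\times C|\ge2$, Theorem~\ref{thm:zero} fails for $\varepsilon=0$, even if the network and the decoding may depend on $\cU$.
\end{proposition}

\begin{proof}
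We use \cite[Theorem~9.3]{JL24}. For every Petri net and every semilinear set $H$ of markings, it gives a semilinear set $H'$ such that no marking of $H'$ can reach $H$, and every marking that cannot reach $H$ can reach $H'$.

Apply this to the instantaneous activities, with $H$ the set of stable markings. In \eqref{eq:cover}, let $B$ be the set of markings that can reach $H'$. The set $X$ is again pumpable and projects onto all markings. A marking that stabilizes almost surely lies outside $B$, because every finite sequence of completions has positive probability. We obtain a Presburger-definable selection $g$ on all such markings. The argument from (3) to (1) in Theorem~\ref{thm:nested} now applies.

For the last assertion, regard the automaton of Corollary~\ref{cor:optimal} as a computable CPA. Suppose that a network had error zero for all strategies. Use strategies that play fixed words, and induct on their length. This shows that the network is almost surely well behaved and that $\psi$ defines a bisimulation on its reachable stable markings. The automaton would then be equivalent to a Presburger automaton, which it is not.
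\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:zero} does not assert that $K_0$ is well behaved, even almost surely, and its decoding is many-to-one. It is a statement about expressiveness, since the number of instantaneous completions grows exponentially with the number of steps of $\cM$. It does preserve, within $\varepsilon$, the optimal expected value of every measurable objective on histories with values in $[0,1]$.
\end{remark}

\section{Conclusion}

For plain networks, the modeling-power theorem needs only one fixed network with two inhibitor gates. Well-behaved networks with one inhibitor gate, or with any nested family of them, realize the same deterministic behaviors as those with none, namely the Presburger ones. If an arbitrarily small probability of failure is accepted, standard gates and uniform choice already simulate all computable controlled probabilistic automata.

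We have not characterized the nondeterministic automata realized by well-behaved nested networks, for which Proposition~\ref{prop:select} gives only a necessary condition. We also leave open whether the network in Theorem~\ref{thm:zero} can be made almost surely well behaved.

\end{document}
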